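# Crossing the Gaussian Treatment Barrier: Root-$n$ Inference up to Sparsity $n^{2/3}/\log p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian treatment noise rules out second-order orthogonal moments in partially linear regression. With sparse linear nuisance functions, $\sqrt n$-consistent estimation of the treatment effect is then known to require sparsity $s\lesssim\sqrt n/\log p$ in the worst case. We show that this barrier comes from a coincidence: the conditional variance of the treatment is nearly a quadratic form in the covariates. When its distance $\kappa$ from the quadratic forms is bounded below, a signed reweighting of the double machine learning moment is asymptotically normal for $s=o(n^{2/3}/\log p)$, with no knowledge of the covariate distribution. Heteroskedastic noise can supply this distance, and so can covariates of varying overall scale. We determine the minimax rate as a function of $\kappa$ and find that the exponent $2/3$ is sharp. We also give a tradeoff between accuracy and running time, with a matching low-degree lower bound. For a binary treatment, a probit propensity permits $s=o(n^{2/3}/\log p)$ over a class of designs on which a logit propensity requires $s\lesssim\sqrt n/\log p$.

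## 1 Introduction

A firm that estimates a price effect from its sales records must adjust for the many variables that move both price and demand. Regularized regression makes the adjustment possible, but leaves a bias that grows with the number of relevant confounders. This paper concerns how many confounders can be tolerated before that bias overtakes the standard error.

Consider observations $Z=(T,Y,X)$ of a treatment, an outcome and covariates $X\in\mathbb R^p$, with

$$
\begin{aligned}
Y&=\theta_0T+\langle X,\beta_0\rangle+\epsilon, & \mathbb E[\epsilon\mid X,T]&=0,\\
T&=\langle X,\gamma_0\rangle+\eta, & \mathbb E[\eta\mid X]&=0,
\end{aligned}\tag{1}
$$

where $\beta_0$ and $\gamma_0$ are $s$-sparse. Double selection and double machine learning (DML) give $\sqrt n$-inference on $\theta_0$ when $s=o(\sqrt n/\log p)$ [2, 8]. For jointly Gaussian data and large $p$, this order cannot be improved [7, 15, 21].

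Mackey, Syrgkanis and Zadik [19] reached $s=o(n^{2/3}/\log p)$ using second-order orthogonal moments built from non-Gaussian features of $\eta$. They also proved that no non-degenerate such moment exists if $\eta$ is conditionally Gaussian, whatever its variance function and whatever the law of $X$. Jin, Mackey and Syrgkanis [16] raised the exponent further for independent non-Gaussian noise. For Gaussian and for binary treatments, they showed that DML is essentially optimal when nothing is known about the nuisance beyond its estimation error. For Gaussian noise, then, all of these results point to $\sqrt n/\log p$.

The barrier of [19] concerns moments that resist *every* perturbation of the nuisance functions, whereas in (1) only linear perturbations occur. We ask whether the barrier survives this restriction. The product of two linear errors is a quadratic form in $X$, while the signal for $\theta_0$ is $v_0(X)\triangleq\mathbb E[\eta^2\mid X]$. A signed weight can cancel the first and keep the second, unless $v_0$ is itself a quadratic form. In the known lower bounds it nearly is one, because $v_0$ is constant and $\|X\|_2^2/p$ concentrates.

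Let $\delta=\sqrt{s\log p/n}$, and suppose that $v_0$ is at $L^1$ distance at least $\kappa$ from the quadratic forms. We prove that, for large $p$, the minimax error is of order

$$
\frac1{\sqrt n}+\min\Big\{\delta^2,\ \frac{n^{-1/2}+\delta^3}{\kappa}\Big\}.\tag{2}
$$

This holds in particular when $\eta$ and $\epsilon$ are standard Gaussian variables, independent of each other and of $X$. For fixed $\kappa$ the threshold is $n^{2/3}/\log p$, and as $\kappa\to0$ the classical rate returns. The upper bound needs no minimum signal strength and no structure on the inverse covariance of $X$, and it allows $p$ to grow much faster than any power of $n$. The estimator attaining (2) is a very large convex program. We give evidence that this cost is unavoidable in general, and we remove it when $X$ is a scale mixture.

The closest earlier work is by Chetverikov, Sørensen and Tsyvinski [9], who point out that orthogonality in the regression coefficients is weaker than the notion in [19]. Their Remark 2.2 derives, from the projection method of [4], a weighted moment of the type used here. They set it aside because its weight requires inverting a matrix with $p(p+1)/2$ rows. Their own estimator uses pairs of observations and an estimated inverse Gram matrix, and it extends the range of DML under consistent Lasso screening. Escanciano and Terschuur [11] study the variance cost of such pairwise corrections and its dependence on the choice of moment. What is new here is that the weighted moment can be used without estimating its weight, that this attains the minimax rate (2), and the computational tradeoff that comes with it.

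We borrow two further ideas. Separating signal from confounding through changes in variance is the principle of identification by heteroskedasticity [18, 22, 23]. Choosing weights by a convex program follows [1, 14], where linear functions of $X$ are balanced.

**Notational conventions.** We observe i.i.d. copies $(Z_t)_{t=1}^{2n}$ of $Z$, and $\mathbb P_n$ averages over $t\le n$. The distribution $P$ of $Z$ and the quantities $p,s,k,\kappa$ may depend on $n$. Throughout, $p\to\infty$, $s\ge1$ and $\delta\to0$. Limit statements hold along every sequence of distributions meeting their assumptions, and hence uniformly. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\phi,\Phi$ for the standard normal density and distribution function. For a matrix $M$,

$$\|M\|_{(k)}\triangleq\max\{|x^\top My|:\ \|x\|_2=\|y\|_2=1,\ \|x\|_0\le k,\ \|y\|_0\le k\}.$$

## 2 $Z$-Estimation with Linear Nuisance and Weighted Moments

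We will estimate $\theta_0$ from moments of the form

$$m_w(Z,\theta,\beta,\gamma)\triangleq w(X)\,(Y-\theta T-\langle X,\beta\rangle)\,(T-\langle X,\gamma\rangle).$$

The choice $w\equiv1$ gives DML.

*Main Question.* If the treatment noise may be Gaussian, when can $\theta_0$ be estimated at the $\sqrt n$ rate with $s\gg\sqrt n/\log p$, and how large can $s$ be?

### 2.1 The Quadratic Gap

**Definition 1 (Quadratic Gap).** The quadratic gap of $P$ is

$$\operatorname{gap}(P)\triangleq\min_{A\in\mathbb R^{p\times p}}\mathbb E\,|v_0(X)-X^\top AX|.$$

By the Hahn–Banach theorem, there is a function $w_0$ with

$$|w_0|\le1,\qquad \mathbb E[w_0(X)XX^\top]=0,\qquad \mathbb E[w_0(X)v_0(X)]=\operatorname{gap}(P).\tag{3}$$

The conditional mean of the unweighted moment given $X$ is $(\theta_0-\theta)v_0(X)$ plus a quadratic form in $X$. Therefore

$$\mathbb E[m_{w_0}(Z,\theta,\beta,\gamma)]=(\theta_0-\theta)\operatorname{gap}(P)\quad\text{for all }\beta,\gamma.\tag{4}$$

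A positive gap thus yields a moment that is orthogonal to every order. Under Gaussian noise there is a converse that covers moments of any form.

**Definition 2 (Orthogonality along Linear Nuisance).** Fix the law of $X$ and the conditional law of the noise. Write $\xi=(\theta,\beta,\gamma)$ and $F(\xi_0,\xi)=\mathbb E_{\xi_0}[m(Z,\xi)]$. We consider moments $m$ for which $F$ is $C^2$ and can be differentiated twice in $\xi_0$ under the integral sign. Such a moment is *2-orthogonal along linear nuisance* if, for every $\xi_0$, the function $F(\xi_0,\cdot)$ and its first two derivatives in $(\beta,\gamma)$ vanish at $\xi_0$. It is *non-degenerate* if $\partial_\theta F\ne0$ there.

**Proposition 1.** *Suppose that $\eta\mid X\sim N(0,v_0(X))$ and $\epsilon\mid X,T\sim N(0,1)$, that $v_0$ is bounded above and away from zero, and that $\mathbb E\|X\|_2^4<\infty$. A non-degenerate moment that is 2-orthogonal along linear nuisance exists if and only if $\operatorname{gap}(P)>0$.*

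The proof is in Appendix A. There is no conflict with [19, Thm. 5], which requires orthogonality conditionally on $X$.

### 2.2 Quadratic Balancing

The weight $w_0$ depends on the unknown law of $X$ and satisfies about $p^2/2$ constraints. We do not try to estimate it. We use only its existence, which guarantees that a sample version of (3) has a good solution. Fix an integer $1\le k\le n/\log p$.

1. *First stage.* From $(Z_t)_{t=n+1}^{2n}$, compute estimates $\hat\beta,\hat\gamma$ and a working variance function $\hat v$. For homoskedastic treatment noise, take $\hat v\equiv1$.

2. *Balancing.* Let $w\in[-1,1]^n$ be the solution of least Euclidean norm of
$$\text{maximize }\ \mathbb P_n[w\,\hat v(X)]\quad\text{subject to}\quad\big\|\mathbb P_n[wXX^\top]\big\|_{(k)}\le\lambda_k\triangleq C_0\sqrt{k\log p/n}.\tag{5}$$

3. *Second stage.* With $\hat\eta=T-\langle X,\hat\gamma\rangle$ and $\hat J=\mathbb P_n[wT\hat\eta]$, set
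$$\hat\theta_k=\frac{\mathbb P_n[w(Y-\langle X,\hat\beta\rangle)\hat\eta]}{\hat J},\qquad \hat\sigma^2=\frac{\mathbb P_n[w^2(Y-\hat\theta_kT-\langle X,\hat\beta\rangle)^2\hat\eta^2]}{\hat J^2}.$$

Problem (5) is a semidefinite program with at most $p^{2k}$ blocks, and a linear program when $k=1$. It is always feasible, since $w=0$ is allowed.

## 3 Quadratic Balancing and Root-$n$ Consistency

Our guarantees do not require the noise to be Gaussian, non-Gaussian, or independent of $X$.

**Assumption 1.** For a constant $K$ and a number $\kappa>0$:

1. ***Sparsity.*** $\|\beta_0\|_0\le s$, $\|\gamma_0\|_0\le s$ and $\|\gamma_0\|_2\le K$.
2. ***Tails.*** $\|\langle X,x\rangle\|_{\psi_2}\le K\|x\|_2$ for all $x$. Conditionally on $X$, both $\epsilon$ and $\eta$ have sub-Gaussian norm at most $K$.
3. ***Non-degeneracy.*** $\mathbb E[XX^\top]\succeq I/K$, $\mathbb E[\eta^2]\ge1/K$ and $\mathbb E[\epsilon^2\mid X,T]\ge1/K$.
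4. ***Gap.*** $\operatorname{gap}(P)\ge\kappa$.
5. ***First-stage Error.*** Both $\Delta=\beta_0-\hat\beta$ and $\Delta=\gamma_0-\hat\gamma$ satisfy $\|\Delta\|_2+\|\Delta\|_1/\sqrt s=O_P(\delta)$.
6. ***Working Variance.*** With probability tending to one, some positive multiple $\tilde v$ of $\hat v$ satisfies $0\le\tilde v\le K^2$ and $\mathbb E[\,|\tilde v(X)-v_0(X)|\mid\tilde v\,]\le\kappa/4$.

For fixed $\kappa$, the last condition does not even require $\hat v$ to be consistent. In (5) we take any constant $C_0\ge2C_1K^2$, where $C_1$ is the absolute constant of Lemma 10. Define

$$\rho_k\triangleq\Big(1+\frac sk\Big)\sqrt{\frac{k\log p}n},$$

so that $\rho_k\ge\rho_s=2\delta$. The next two results are proved in Appendix B.

**Theorem 2 (Main Theorem).** *Under Assumption 1, if $\delta=o(\kappa)$, then*

$$\hat\theta_k-\theta_0=O_P\Big(\frac{n^{-1/2}+\delta^2\rho_k}{\kappa}\Big).$$

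*If moreover $\kappa$ is bounded away from zero and $\sqrt n\,\delta^2\rho_k\to0$, then*

$$\sqrt n(\hat\theta_k-\theta_0)/\hat\sigma\xrightarrow{d}N(0,1)\quad\text{and}\quad\hat\sigma=O_P(1).\tag{6}$$

**Corollary 3.** *Under Assumption 1 with $\kappa$ fixed, (6) holds in each of the following cases:*

- *$k=\lceil n^{2/3}/\log p\rceil$ and $s=o(n^{2/3}/\log p)$;*
- *$k\le s$ and $s=o\big(n^{1/2}k^{1/4}/(\log p)^{3/4}\big)$.*

The first choice does not use the value of $s$. The second shows that the linear program already improves on DML by a factor $(\log p)^{1/4}$, and that larger programs give polynomial gains.

### 3.1 Sufficient Conditions

For Assumption 1.5 we use the standard guarantee for $\ell_1$-penalized regression [20, Thm. 1 and Secs. 4.2, 4.4], in the following form.

*Let $W$ have dimension at most $p+1$ and satisfy the conditions on $X$ in Assumptions 1.2 and 1.3. Let $V=g(\langle W,b_0\rangle)+\zeta$, where $b_0$ is $O(s)$-sparse and $\zeta$, given $W$, is centered with bounded sub-Gaussian norm. Suppose that $g$ is the identity, or that $g=2\Phi-1$ and $\|b_0\|_2$ is bounded. Let $\Psi'=g$. For a large enough constant $C$, the error $\Delta$ of a minimizer of*

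$$\mathbb P_n[\Psi(\langle W,b\rangle)-V\langle W,b\rangle]+C\sqrt{\log p/n}\,\|b\|_1$$

*satisfies $\|\Delta\|_2+\|\Delta\|_1/\sqrt s=O_P(\delta)$.*

The vector $W$ need not be centered, because multiplying $(W,V)$ by a random sign leaves the loss unchanged. Under Assumptions 1.1–1.3, the guarantee applies to the regressions of $T$ on $X$ and of $Y$ on $(T,X)$. For the latter, note that

$$\mathbb E(aT+\langle X,b\rangle)^2=a^2\mathbb E\eta^2+\mathbb E(a\,\mathbb E[T\mid X]+\langle X,b\rangle)^2\gtrsim a^2+\|b\|_2^2.$$

The following lemma, proved in Appendix C, addresses Assumption 1.4. Its lower bounds do not depend on $p$.

**Lemma 4.**

1. *If $X\sim N(0,I)$ and $v_0\equiv1$, the gap is at most $\sqrt{2/p}$.*
2. *Let $X\sim N(0,I)$ and $v_0(X)=f(U)$, where $U=\langle X,e\rangle$ for a unit vector $e$, and $f$ is bounded and not a.e. constant. The gap is at least $\min_{a,b}\mathbb E|f(U)-a-bU^2|>0$.*
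3. *Let $v_0\equiv1$ and $X=RG$, where the scalar $R$ and the vector $G$ are independent and square integrable, and $R^2$ is not constant. The gap is at least $\min_a\mathbb E|1-aR^2|>0$.*
4. *If one covariate law dominates $c$ times another, and $v_0$ is the same for both, its gap is at least $c$ times as large.*

In the pricing example, part 2 describes discounts whose spread varies across customers, and part 3 describes customers with different overall levels of activity. By part 4, it is enough that a fixed fraction of the population behave in either way.

**Remark.** In part 2, an intercept can be appended to $X$; this adds a term linear in $U$ to the minimum, which stays positive. In part 3, intercepts should instead be removed by differencing disjoint pairs of observations. If $\mathbb EG=0$, conditioning on the two scales shows that the differenced data have gap at least $\min_a\mathbb E|2-a(R_1^2+R_2^2)|>0$.

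## 4 Limitations and Power of a Positive Gap

In this section $K$ exceeds a suitable absolute constant. Let $\mathcal P$ contain the distributions satisfying (1), Assumptions 1.1–1.4, and Assumption 1.6 with $\hat v\equiv1$. Let $\mathcal P_G\subset\mathcal P$ contain those for which $\mathbb EX=0$, $\mathbb E[XX^\top]=I$, and $(\eta,\epsilon)\sim N(0,I_2)$ independently of $X$. For a class $\mathcal C$, define the minimax error

$$\mathfrak M(\mathcal C)\triangleq\inf\Big\{t:\ \inf_{\hat\theta}\sup_{P\in\mathcal C}\Pr\nolimits_P(|\hat\theta-\theta_0|>t)\le\tfrac14\Big\}.$$

The better of DML and $\hat\theta_k$ has error of order at most

$$r_k\triangleq n^{-1/2}+\min\{\delta^2,\ (n^{-1/2}+\delta^2\rho_k)/\kappa\}.$$

### 4.1 Limitations: the $n^{2/3}$ Barrier

In view of (4), one might expect the cubic term to be removable. Our next result, proved in Appendix D, shows that no estimator removes it, even if the noise distribution and the covariance of $X$ are known.

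**Theorem 5.** *Fix $\nu\in(0,1/2)$. If $2\le s\le p^{1/2-\nu}$ and $0<\kappa\le1/8$, then for large $n$*

$$\mathfrak M(\mathcal P_G)\asymp\mathfrak M(\mathcal P)\asymp\frac1{\sqrt n}+\min\Big\{\delta^2,\ \frac{n^{-1/2}+\delta^3}\kappa\Big\}.$$

For fixed $\kappa$, the $\sqrt n$ rate is therefore attainable exactly when $s\log p=O(n^{2/3})$. If $\kappa\to0$, however slowly, it is attainable exactly when $s\log p=O(\sqrt n)$.

The lower bound hides three perturbations of size $\delta$. Two lie in $\gamma_0$ and $\beta_0$, as in [7, 21]. The third is a correlation between their directions that changes sign with the scale of $X$.

### 4.2 Limitations: Statistics of Low Order

The third perturbation resembles a sparse principal component, and such components are believed to be hard to detect efficiently [3, 10]. Following [5], we say that a statistic has *order at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This covers polynomials of degree $D$ and U-statistics of order $D$ with arbitrary square-integrable kernels.

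**Theorem 6.** *Under the conditions of Theorem 5, let $1\le k\le s$. For large $n$, there are a distribution $Q\in\mathcal P$ with $\theta_0=0$ and a prior on $\mathcal P_G$ with $\theta_0\ge c_\nu r_k$ such that every statistic $F$ of order at most $k\log p$ obeys*

$$|\mathbb E_{\rm prior}F-\mathbb E_QF|\le\tfrac18\sqrt{\operatorname{Var}_Q(F)}.$$

*Here $c_\nu>0$ depends only on $\nu$.*

The proof is also in Appendix D. The low-degree heuristic [17] treats order $k\log p$ as a proxy for running time $p^{O(k)}$. On that reading, the tradeoff in Theorem 2 is optimal for every $k\le s$. Theorem 6 itself is unconditional, but its interpretation in terms of running time is conjectural.

### 4.3 Power: Scale Mixtures without Sparsity

Both limitations come from ignorance of the covariate law. If $X$ is a scale mixture, the observed norms $L=\|X\|_2^2/p$ supply the weights. Define

$$w=1-\frac{\mathbb P_n[L]}{\mathbb P_n[L^2]}\,L,\qquad\tilde\theta=\frac{\mathbb P_n[wTY]}{\mathbb P_n[wT^2]}.$$

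Equivalently, regress $TY$ and $T^2$ on $(1,L)$ and divide the two intercepts. LD score regression [6] and EigenPrism [13] separate variance components in a similar spirit.

**Theorem 7.** *Assume (1) with $\|\beta_0\|_2,\|\gamma_0\|_2\le K$, with constant $v_0\ge1/K$, and with noise as in Assumption 1.2. Let $X=RG$, where $R$ and $G$ are independent and*

- *$0\le R\le K$ and $\operatorname{Var}(R^2)\ge1/K$;*
- *$\|\langle G,x\rangle\|_{\psi_2}\le K\|x\|_2$ for all $x$, $\mathbb E\|G\|_2^2=p$, and $\operatorname{Var}(\|G\|_2^2)\le Kp$.*

*Then $\tilde\theta-\theta_0=O_P(n^{-1/2}+p^{-1/2})$, with no condition on $s$.*

The proof is in Appendix E. For example, $G$ may be Gaussian with an unknown covariance of trace $p$ and bounded operator norm. For every $p\ge n$ the estimator is then $\sqrt n$-consistent with dense nuisance vectors and Gaussian noise, and it takes $O(np)$ operations.

### 4.4 Application to Binary Treatment

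Now let $T\in\{-1,1\}$, and replace the treatment equation by $T=g(\langle X,\gamma_0\rangle)+\eta$ for a known link $g$. The leading bias becomes $g'(\langle X,\gamma_0\rangle)$ times a quadratic form, while the signal is $v_0=1-g^2$. For the logit link $g=\tanh$ we have $1-g^2=g'$, which is the same coincidence as before. For the probit link $g=2\Phi-1$, the ratio $(1-g^2)/g'$ is not a polynomial.

Let $\mathcal B_g$ contain the distributions in this model that satisfy Assumptions 1.1–1.3, have $1\le\|\gamma_0\|_2\le2$, and have a covariate law dominating $\frac13N(0,I)$.

**Theorem 8.**

1. *For the probit link, if $s=o(n^{2/3}/\log p)$, a balancing estimator satisfies (6) uniformly over $\mathcal B_g$.*
2. *For the logit link, if $2\le s\le p^{1/2-\nu}$ for a fixed $\nu>0$, then $\mathfrak M(\mathcal B_g)\gtrsim s\log p/n$.*

The proof is in Appendix F. Part 2 adapts the usual sparse mixture argument [7, 21] and is included for contrast.

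## 5 Conclusion

For linear nuisance functions, Gaussian treatment noise obstructs second-order orthogonality only when the treatment variance is a quadratic form in the covariates. The distance from this case determines the minimax rate, and any fixed distance moves the sparsity threshold from $\sqrt n/\log p$ to $n^{2/3}/\log p$. The gain has costs. Signed weights rely on both conditional mean restrictions in (1), including the constant treatment effect, and they can inflate the standard error by a factor of order $1/\kappa$. Our results are asymptotic, and we have not studied finite-sample performance. The lower bounds concern classes of designs, and Theorem 7 shows that particular designs can be much easier.

## A Proof of Proposition 1

If the gap is positive, $m_{w_0}$ has the required properties by (4).

Suppose instead that $v_0(X)=X^\top AX$ almost surely. Let $\ell$ be the conditional density of $(T,Y)$ given $X$ under $\xi_0$. Direct differentiation gives

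$$\partial_{\theta_0}\ell=\epsilon T\ell,\qquad\nabla_{\beta_0}\ell=\epsilon X\ell,\qquad\nabla_{\beta_0}\nabla_{\gamma_0}^\top\ell=\frac{\epsilon\eta}{v_0(X)}XX^\top\ell.$$

Consequently

$$\partial_{\theta_0}\ell=\langle\gamma_0,\nabla_{\beta_0}\ell\rangle+\sum_{i,j}A_{ij}\,\partial_{\beta_{0,i}}\partial_{\gamma_{0,j}}\ell,\tag{7}$$

and $F(\xi_0,\xi)$ satisfies the same equation in $\xi_0$.

Let $m$ be 2-orthogonal along linear nuisance, and write $F(\xi_0,\xi)=H(\xi_0,\xi-\xi_0)$. At every point $(\xi_0,0)$, the function $H$ vanishes, as do its first two derivatives in the nuisance coordinates of its second argument. Differentiating these identities in $\xi_0$ shows that all derivatives of $H$ of order at most two, in the nuisance coordinates of either argument, vanish there. By the chain rule, the first two derivatives of $F$ in $(\beta_0,\gamma_0)$ vanish at $\xi=\xi_0$.

Equation (7) now gives $\partial_{\theta_0}F=0$ at $\xi=\xi_0$. Since $F(\xi,\xi)\equiv0$, we also have $\partial_\theta F=-\partial_{\theta_0}F=0$ there. ∎

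## B Proof of Theorem 2 and Corollary 3

We use two standard lemmata, proved in Appendix G.

**Lemma 9.** *For all $M,x,y$,*
$$|x^\top My|\le\|M\|_{(k)}\big(\|x\|_2+\|x\|_1/\sqrt k\big)\big(\|y\|_2+\|y\|_1/\sqrt k\big).$$

**Lemma 10.** *Let $|\omega|\le1$ be a fixed function, let $X$ satisfy Assumption 1.2, and let $p\ge3$ and $k\log p\le n$. For an absolute constant $C_1$, with probability at least $1-2/p$,*
$$\|(\mathbb P_n-\mathbb E)[\omega(X)XX^\top]\|_{(k)}\le C_1K^2\sqrt{k\log p/n}.$$

Put $e=\langle X,\beta_0-\hat\beta\rangle$ and $d=\langle X,\gamma_0-\hat\gamma\rangle$. Let $\mathcal F$ be generated by the first-stage sample and $X_1,\dots,X_n$. The variables $w_t,e_t,d_t$ are $\mathcal F$-measurable, and the pairs $(\epsilon_t,\eta_t)_{t\le n}$ are independent given $\mathcal F$. Markov's inequality, applied conditionally on the first stage, gives

$$\mathbb P_n[e^4+d^4]=O_P(\delta^4).\tag{8}$$

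### B.1 The Numerator

By definition, $\hat J(\hat\theta_k-\theta_0)=\mathbb P_n[w(\epsilon+e)(\eta+d)]$.

Given $\mathcal F$, the average $\mathbb P_n[w(\epsilon d+e\eta)]$ has mean zero and variance $O(\mathbb P_n[d^2+e^2]/n)$. It is therefore $O_P(\delta/\sqrt n)$.

Lemma 9, the constraint in (5) and Assumption 1.5 give

$$\mathbb P_n[wed]=(\beta_0-\hat\beta)^\top\mathbb P_n[wXX^\top](\gamma_0-\hat\gamma)=O_P\big(\delta^2(1+\sqrt{s/k})^2\lambda_k\big)=O_P(\delta^2\rho_k).$$

Hence

$$\hat J(\hat\theta_k-\theta_0)=\mathbb P_n[w\epsilon\eta]+O_P(\delta/\sqrt n+\delta^2\rho_k).\tag{9}$$

The leading term has conditional mean zero and conditional variance $O(1/n)$.

### B.2 The Denominator

By (3) and Lemma 10, the vector $(w_0(X_t))_{t\le n}$ is feasible for (5) with probability tending to one. On that event, optimality gives $\mathbb P_n[w\tilde v]\ge\mathbb P_n[w_0\tilde v]$. Since $|w|,|w_0|\le1$ and $0\le v_0,\tilde v\le K^2$, Assumptions 1.4 and 1.6 and Chebyshev's inequality give

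$$\mathbb P_n[wv_0]\ge\mathbb P_n[w_0v_0]-2\,\mathbb P_n|\tilde v-v_0|\ge\kappa/2-O_P(n^{-1/2}).\tag{10}$$

Next write

$$\hat J=\mathbb P_n[wv_0]+\mathbb P_n[w(T\eta-v_0)]+\mathbb P_n[wTd].$$

The second term has conditional mean zero and is $O_P(n^{-1/2})$. The third is $O_P(\delta)$ by (8) and Cauchy–Schwarz. As $n^{-1/2}\le\delta=o(\kappa)$, both $\hat J$ and $\mathbb P_n[wv_0]$ exceed $\kappa/4$ with probability tending to one. Together with (9), this proves the rate.

### B.3 Asymptotic Normality

Let $V=\mathbb P_n[w^2\,\mathbb E(\epsilon^2\eta^2\mid X)]$, which is bounded above. With probability tending to one,

$$V\ge\frac{\mathbb P_n[w^2v_0]}K\ge\frac{(\mathbb P_n[wv_0])^2}{K\,\mathbb P_n[v_0]}\ge\frac{\kappa^2}{16K^3}.$$

The variables $w_t\epsilon_t\eta_t$ have bounded conditional third absolute moments. The Berry–Esseen theorem, applied given $\mathcal F$, yields $\sqrt n\,\mathbb P_n[w\epsilon\eta]/\sqrt V\xrightarrow{d}N(0,1)$.

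Set $\hat m=(\epsilon+e+(\theta_0-\hat\theta_k)T)(\eta+d)$, so that $\hat J^2\hat\sigma^2=\mathbb P_n[w^2\hat m^2]$. Consistency of $\hat\theta_k$, (8) and Cauchy–Schwarz give $\mathbb P_n[(\hat m-\epsilon\eta)^2]=o_P(1)$. Chebyshev's inequality given $\mathcal F$ yields $\mathbb P_n[w^2\epsilon^2\eta^2]=V+o_P(1)$. Thus $\hat J^2\hat\sigma^2=V+o_P(1)$, and (6) follows from (9).

For Corollary 3, observe that

$$\sqrt n\,\delta^2\rho_k=\frac{s(s+k)(\log p)^{3/2}}{n\sqrt k},$$

which tends to zero in both cases. ∎

## C Proof of Lemma 4

For part 1, take $A=I/p$ and use $\operatorname{Var}(\|X\|_2^2/p)=2/p$.

For parts 2 and 3, apply Jensen's inequality conditionally on $U$ and on $R$ respectively, using

$$\mathbb E[X^\top AX\mid U]=\operatorname{tr}A+(e^\top Ae)(U^2-1),\qquad\mathbb E[X^\top AX\mid R]=R^2\,\mathbb E[G^\top AG].$$

Each resulting minimum is the distance to a finite-dimensional, hence closed, subspace of $L^1$. It is positive because a bounded polynomial is constant, and because $aR^2=1$ would force $R^2$ to be constant.

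Part 4 holds because the integrand in Definition 1 is nonnegative. ∎

## D Proof of Theorems 5 and 6

### D.1 The Upper Bound

Use the first stage of Section 3.1. With $w\equiv1$, the calculations of Appendix B give $\mathbb P_n[ed]=O_P(\delta^2)$ and $\hat J\ge1/K-o_P(1)$. So DML has error $O_P(n^{-1/2}+\delta^2)$.

Every subsequence has a further subsequence on which $\kappa/\delta$ either is bounded or tends to infinity. In the first case $\delta^3/\kappa\gtrsim\delta^2$, and DML attains (2). In the second case Theorem 2 applies, and the better of DML and $\hat\theta_s$ attains (2). The same argument gives the rate $r_k$ for general $k$.

### D.2 The Hard Distributions

Fix an integer $D\ge1$, and set

$$c=\frac\nu{20},\qquad\tau=4\kappa,\qquad a=c\delta,\qquad\mu_*=c\min\Big\{1,\ \max\Big(\delta,\frac{s\log p}{\sqrt{nD}}\Big)\Big\}.$$

Define $b$, $\mu$ and $\theta$ by

$$ab=\min\Big\{a^2,\ \frac{a^2\mu_*+c/\sqrt n}\tau\Big\},\qquad\mu=\min\Big\{\mu_*,\frac{\tau b}a\Big\},\qquad\theta=ab+\frac c{\sqrt n}.$$

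For large $n$ we have $\tau\le1/2$, $0\le b\le a\le c<1/40$ and $0\le\mu\le c$. Moreover,

$$0\le\tau ab-a^2\mu\le c/\sqrt n,\tag{11}$$

$$\theta\gtrsim n^{-1/2}+\min\Big\{\delta^2,\ \frac{n^{-1/2}+\delta^2\max(\delta,\,s\log p/\sqrt{nD})}\kappa\Big\},\tag{12}$$

with a constant depending only on $\nu$.

Let $m=\lfloor s/2\rfloor$, and take two disjoint blocks of size $p'=\lfloor(p-3)/2\rfloor$ in $\{4,\dots,p\}$. Independently for $i=1,2$, let $u_i$ be $m^{-1/2}$ times the indicator of a uniformly random $m$-subset of block $i$. Given $u=(u_1,u_2)$, define $P_u$ as follows.

- Draw $G_{1:3}\sim N(0,I_3)$. Put $B=\operatorname{sign}(G_1G_2G_3)$ and $R=\sqrt{1+\tau B}$.
- Given $G_{1:3}$, draw $G_{4:p}\sim N\big(0,\ I+\mu BR^{-2}(u_1u_2^\top+u_2u_1^\top)\big)$. Put $X=RG$ and $U_i=\langle X,u_i\rangle$.
- With $(\eta,\epsilon)\sim N(0,I_2)$ independent of $X$, put
$$T=aU_1+\eta,\qquad Y=\theta\eta-bU_1+aU_2+\epsilon.$$

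This is model (1) with $\theta_0=\theta$, $\gamma_0=au_1$ and $\beta_0=au_2-(b+\theta a)u_1$. Note that $B$, $R$ and $G$ are functions of $X$.

Given $G_{1:3}$, the vector $(G_{4:p},T,Y)$ is centered Gaussian, with $\operatorname{Var}(U_i)=R^2$ and $\operatorname{Cov}(U_1,U_2)=\mu B$. The conditional variances of $T$ and $Y$ are

$$\sigma_T^2=1+a^2R^2,\qquad\sigma_Y^2=1+\theta^2+(a^2+b^2)R^2-2ab\mu B.$$

Both are at least one. By (11), their conditional covariance is small for *both* values of $B$:

$$|\operatorname{Cov}(T,Y\mid G_{1:3})|=|\theta-ab+B(a^2\mu-\tau ab)|\le2c/\sqrt n.\tag{13}$$

Under the reference distribution $Q$, the variables $G_{1:3},B,R$ are as above and $X=RG$. Given $G_{1:3}$, the variables $G_{4:p}\sim N(0,I)$, $T\sim N(0,\sigma_T^2)$ and $Y\sim N(0,\sigma_Y^2)$ are independent. This is model (1) with $\theta_0=0$ and $\beta_0=\gamma_0=0$.

### D.3 Checking Membership in the Classes

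Assumptions 1.1 and 1.2, and the noise conditions in Assumption 1.3, are immediate, because $R^2\in[1/2,3/2]$ and all the conditional Gaussian laws have bounded covariance. The sign $B$ is centered and independent of any two of $G_1,G_2,G_3$. It follows that $\mathbb EX=0$ and $\mathbb E[XX^\top]=I$ under both $P_u$ and $Q$. We will also use $\mathbb E[-B/R^2]=\tau/(1-\tau^2)\ge4\kappa$.

Under $Q$, take $w=-B/(2R^2)$. Then $|w|\le1$ and $\mathbb E[wXX^\top]=-\frac12\mathbb E[BGG^\top]=0$. Since $v_0=1+a^2R^2$, we get $\operatorname{gap}(Q)\ge\mathbb E[wv_0]=\mathbb E[w]\ge2\kappa$. Also $\mathbb E|v_0-(1+a^2)|=a^2\tau\le\kappa/4$. Thus $Q\in\mathcal P$.

Under $P_u$, the vector $z=(\langle G,u_1\rangle,\langle G,u_2\rangle)$ has a conditional covariance $\Sigma_B$ with $\Sigma_B\succeq I/2$ and $\det\Sigma_B\le1$. The ratio of the $N(0,I/2)$ density to the $N(0,\Sigma_B)$ density is therefore

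$$h=2\sqrt{\det\Sigma_B}\,\exp\big(-\|z\|_2^2+\tfrac12z^\top\Sigma_B^{-1}z\big)\le2.$$

Take $w=-Bh/(4R^2)$, so that $|w|\le1$. Reweighting by $h$ preserves the law of $G_{1:3}$ and makes $G_{4:p}$ centered and independent of it. Hence $\mathbb E[wXX^\top]=-\frac14\mathbb E[hBGG^\top]=0$ and $\mathbb E[w]\ge\kappa$. Thus $P_u\in\mathcal P_G$.

### D.4 Inner Products of Likelihood Ratios

Condition on $G_{1:3}$, and consider $(G_{4:p},T/\sigma_T,Y/\sigma_Y)$. Under $Q$ its law is $N(0,I)$. Under $P_u$ it is $N(0,I+A_u)$, where $A_u=O_u\Gamma O_u^\top$. The four columns of $O_u$ are $u_1$, $u_2$ and the last two coordinate vectors. The symmetric $4\times4$ matrix $\Gamma$ has zero diagonal and does not depend on $u$. By the construction and (13),

$$|\Gamma_{12}|\le2\mu,\qquad|\Gamma_{ij}|\le2a\ \ (i\le2<j),\qquad|\Gamma_{34}|\le2c/\sqrt n.$$

In particular, $\|\Gamma\|_F^2\le48c^2<1/4$.

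Let $L_u=dP_u/dQ$. For a second pair $\tilde u$, put $t_i=\langle u_i,\tilde u_i\rangle\in[0,1]$, so that $O_u^\top O_{\tilde u}=\Lambda\triangleq\operatorname{diag}(t_1,t_2,1,1)$. A Gaussian integral, which converges because $\|A_u\|_{\rm op},\|A_{\tilde u}\|_{\rm op}\le1/2$, gives

$$\mathbb E_Q[L_uL_{\tilde u}\mid G_{1:3}]=\det(I-A_uA_{\tilde u})^{-1/2}=\det\big(I-(\Lambda^{1/2}\Gamma\Lambda^{1/2})^2\big)^{-1/2}.$$

With $H=\|\Lambda^{1/2}\Gamma\Lambda^{1/2}\|_F^2\le1/4$, the right side lies between $1$ and $(1-H)^{-1/2}\le1+H$. Therefore $\chi\triangleq\mathbb E_Q[(L_u-1)(L_{\tilde u}-1)]$ satisfies

$$0\le\chi\le8\mu^2t_1t_2+16a^2(t_1+t_2)+8c^2/n.\tag{14}$$

### D.5 Statistics of Order $D$

Let $\bar P=\mathbb E_u[P_u^{\otimes2n}]$. Its likelihood ratio with respect to $Q^{\otimes2n}$ is

$$\sum_{I\subseteq\{1,\dots,2n\}}\mathbb E_u\prod_{t\in I}(L_u(Z_t)-1).$$

The summands are mutually orthogonal, and those with $|I|>D$ are orthogonal to every statistic $F$ of order at most $D$. Write $\exp_D(x)=\sum_{j=0}^Dx^j/j!$. By Cauchy–Schwarz, with $u,\tilde u$ independent,

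$$\frac{(\mathbb E_{\bar P}F-\mathbb E_QF)^2}{\operatorname{Var}_Q(F)}\le\mathbb E_{u,\tilde u}\sum_{j=1}^D\binom{2n}j\chi^j\le\mathbb E_{u,\tilde u}[\exp_D(2n\chi)]-1.\tag{15}$$

For $x,y\ge0$ we have $\exp_D(x+y)\le\exp_D(x)e^y$. Since $j!\le D^j$ for $j\le D$, we also have $\exp_D(x)\le\sum_j(Dx)^j/(j!)^2\le e^{2\sqrt{Dx}}$.

Take $x=16n\mu^2t_1t_2$. Using $t_1t_2\le\sqrt{t_1t_2}\le(t_1+t_2)/2$ and $\mu\le\mu_*$,

$$\min\{x,2\sqrt{Dx}\}\le\min\{8n\mu^2,\,4\mu\sqrt{nD}\}(t_1+t_2)\le4c\,s\log p\,(t_1+t_2).$$

Furthermore, $32na^2\le c\,s\log p$ and $s\le3m$. Let $J_i=mt_i$ be the size of the overlap in block $i$. Then (14) gives

$$\exp_D(2n\chi)\le e^{16c^2}p^{15c(J_1+J_2)}\le e^{16c^2}p^{\nu(J_1+J_2)}.$$

The variables $J_1,J_2$ are independent and hypergeometric. The mean of a convex function of $J_i$ is at most its mean under $\mathrm{Binomial}(m,m/p')$ [12, Thm. 4]. Since $m^2\le p^{1-2\nu}$,

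$$\mathbb E[p^{\nu J_i}]\le\exp(m^2p^\nu/p')=1+o(1).\tag{16}$$

The right side of (15) is thus at most $e^{16c^2}-1+o(1)\le25c^2\le1/64$ for large $n$. We conclude that

$$|\mathbb E_{\bar P}F-\mathbb E_QF|\le\tfrac18\sqrt{\operatorname{Var}_Q(F)}.\tag{17}$$

### D.6 Completing the Proofs

For Theorem 6, take $D=\lfloor k\log p\rfloor$. Since $k\le s$, we have $s\log p/\sqrt{nD}\ge\rho_k/2$. The theorem follows from (12) and (17).

For Theorem 5, take $D=2n$. Then (17) applies to every indicator function, so $\mathrm{TV}(\bar P,Q^{\otimes2n})\le1/16$. The reflection $Y\mapsto-Y$ preserves $Q$ and maps each $P_u$ to a member of $\mathcal P_G$ with effect $-\theta$. The reflected mixture is therefore within total variation distance $1/8$ of $\bar P$. Under one of the two mixtures, any estimator errs by at least $\theta$ with probability at least $7/16$. Hence $\mathfrak M(\mathcal P_G)\ge\theta$, and (12) completes the proof. ∎

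## E Proof of Theorem 7

Put $S=\|G\|_2^2/p$, so that $L=R^2S$, $\mathbb ES=1$ and $\operatorname{Var}(S)\le K/p$. By Minkowski's inequality, each moment of $S$ and of $L$ is bounded. Also $\operatorname{Var}(L)\ge\operatorname{Var}(\mathbb E[L\mid R])\ge1/K$. It follows that $\hat c=\mathbb P_n[L]/\mathbb P_n[L^2]=O_P(1)$, and that

$$\mathbb P_n[w]=\frac{\mathbb P_n[L^2]-(\mathbb P_n[L])^2}{\mathbb P_n[L^2]}$$

is bounded away from zero with probability tending to one.

Let $W$ have bounded fourth moment and satisfy $\mathbb E[W\mid X]=\langle X,x\rangle\langle X,y\rangle$ with $\|x\|_2,\|y\|_2\le K$. Put $H=\langle G,x\rangle\langle G,y\rangle$ and $b=\mathbb EH$. Independence of $R$ and $G$ gives

$$\mathbb E[W-bL]=0,\qquad\mathbb E[L(W-bL)]=\mathbb E[R^4]\,\mathbb E[(S-1)(H-bS)]=O(p^{-1/2}).$$

Since $\mathbb P_n[wL]=0$, Chebyshev's inequality yields

$$\mathbb P_n[wW]=\mathbb P_n[W-bL]-\hat c\,\mathbb P_n[L(W-bL)]=O_P(n^{-1/2}+p^{-1/2}).$$

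This bound applies to $W_1=T(Y-\theta_0T)$ with $(x,y)=(\beta_0,\gamma_0)$, and to $W_2=T^2-v_0$ with $x=y=\gamma_0$. The result follows from

$$\tilde\theta-\theta_0=\frac{\mathbb P_n[wW_1]}{v_0\,\mathbb P_n[w]+\mathbb P_n[wW_2]}.\qquad∎$$

## F Proof of Theorem 8

### F.1 The Probit Link

Use the first stage of Section 3.1 and $k=\lceil n^{2/3}/\log p\rceil$. Write $U=\langle X,\gamma_0\rangle$ and $\hat U=\langle X,\hat\gamma\rangle$. In Section 2.2, take $\hat v=1-g(\hat U)^2$ and $\hat\eta=T-g(\hat U)$, and replace $XX^\top$ in (5) by $g'(\hat U)XX^\top$. We have $|g'|,|g''|\le1$. Three steps of Appendix B need to be revisited.

*The gap.* Under $X\sim N(0,I)$, the variable $U$ has density at least $\phi/2$, because $1\le\|\gamma_0\|_2\le2$. Domination and conditional Jensen, as in Appendix C, give

$$\min_A\mathbb E|v_0-g'(U)X^\top AX|\ge\frac16\min_{a,b}\int\big|1-g(x)^2-g'(x)(a+bx^2)\big|\,\phi(x)\,dx\triangleq\kappa.$$

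The ratio $(1-g^2)/g'=2\Phi(1-\Phi)/\phi$ is positive and vanishes at infinity, so it is not a polynomial. Hence $\kappa$ is a positive absolute constant. Duality supplies $|w_0|\le1$ with $\mathbb E[w_0g'(U)XX^\top]=0$ and $\mathbb E[w_0v_0]\ge\kappa$. Assumption 1.6 holds because $g^2$ is Lipschitz.

*Feasibility of $w_0$.* Condition on the first stage, and apply Lemma 10 with $\omega=w_0g'(\hat U)$. The mean

$$\mathbb E[\omega XX^\top]=\mathbb E[w_0(g'(\hat U)-g'(U))XX^\top]$$

has operator norm $O(\|\hat\gamma-\gamma_0\|_2)=o_P(\lambda_k)$, by Hölder's inequality and $s=o(k)$. As $C_0\ge2C_1K^2$, the weight $w_0$ is feasible with probability tending to one.

*The product of errors.* Now $d=g(U)-g(\hat U)$. We have $|d|\le|U-\hat U|$ and $|d-g'(\hat U)(U-\hat U)|\le(U-\hat U)^2$. So (8) still holds, and $\mathbb P_n[wed]=O_P(\delta^2\rho_k+\delta^3)=o_P(n^{-1/2})$.

The rest of Appendix B applies unchanged.

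### F.2 The Logit Link

Let $u$ be distributed as $u_1$ in Appendix D.2, and let $a=c\delta$ for a small constant $c$. Under $P_u$, draw $T$ uniformly from $\{-1,1\}$ and set

$$\gamma_0=e_1+au,\qquad X\mid T\sim N(T\gamma_0,I),\qquad Y=-a^2T+a\langle X,u\rangle+\epsilon,$$

where $e_1$ is the first coordinate vector and $\epsilon\sim N(0,1-a^2)$ is independent of $(X,T)$. Let $Q$ be the case $a=0$.

Bayes' rule gives $\mathbb E[T\mid X]=\tanh\langle X,\gamma_0\rangle$. The density of $X$ relative to $N(0,I)$ is $e^{-\|\gamma_0\|_2^2/2}\cosh\langle x,\gamma_0\rangle\ge1/3$. Assumptions 1.1–1.3 hold with an absolute constant, so all these distributions lie in $\mathcal B_g$.

The pair $(T,Y)$ has the same law under $P_u$ and $Q$. Given this pair, $X-Te_1$ has law $N(a(T+Y)u,\ I-a^2uu^\top)$ under $P_u$. Thus $L_u=dP_u/dQ=h(\langle X,u\rangle)$, where $h$ is the density of $N(a(T+Y),1-a^2)$ relative to $N(0,1)$. For an absolute constant $C$ and small $a$,

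$$\mathbb E_Q[L_u^2]=(1-a^4)^{-1/2}\,\mathbb E\exp\Big(\frac{a^2(T+Y)^2}{1+a^2}\Big)\le1+Ca^2.$$

Let $h_j$ be the coefficients of $h$ in the orthonormal Hermite basis, and let $t=\langle u,\tilde u\rangle\in[0,1]$. Then

$$\mathbb E_Q[L_uL_{\tilde u}]=\mathbb E\sum_{j\ge0}h_j^2t^j\le1+Ca^2t.$$

Choose $c$ with $6Cc^2\le\nu$. Then $(1+Ca^2t)^{2n}\le p^{\nu mt}$, and (16) shows that the $\chi^2$ divergence of $\mathbb E_u[P_u^{\otimes2n}]$ from $Q^{\otimes2n}$ tends to zero. The two treatment effects differ by $a^2$, so $\mathfrak M(\mathcal B_g)\ge a^2/2$ for large $n$. ∎

## G Proofs of Auxiliary Lemmata

### G.1 Proof of Lemma 9

Sort the coordinates of $x$ by decreasing magnitude, and split $x$ into consecutive blocks $x^{(1)},x^{(2)},\dots$ of $k$ coordinates. Then $\|x^{(j+1)}\|_2\le\|x^{(j)}\|_1/\sqrt k$, so $\sum_j\|x^{(j)}\|_2\le\|x\|_2+\|x\|_1/\sqrt k$. Split $y$ in the same way, and apply the definition of $\|M\|_{(k)}$ to each pair of blocks. ∎

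### G.2 Proof of Lemma 10

For each support of size $\min(k,p)$, choose a $1/4$-net of the corresponding unit sphere with at most $9^k$ points. Then $\|M\|_{(k)}$ is at most twice the maximum of $|x^\top My|$ over pairs of net points [24, Sec. 4.4]. There are at most $(9p)^{2k}\le p^{6k}$ such pairs.

For each pair, $\omega(X)\langle X,x\rangle\langle X,y\rangle$ has sub-exponential norm at most $K^2$. By Bernstein's inequality [24, Sec. 2.8], its average deviates from its mean by more than $K^2t$ with probability at most $2\exp(-c'n\min(t,t^2))$, for an absolute constant $c'>0$.

Take $t=\frac12C_1\sqrt{k\log p/n}$. Since $k\log p\le n$, this probability is at most $2p^{-7k}$ when $C_1$ is large enough. A union bound finishes the proof. ∎
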